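# Samples versus Linear Minimizations in Stochastic Semi-Proximal Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Semi-Proximal Mirror-Prox solves monotone variational inequalities in which one block is proximal-friendly and the other is given by a linear minimization oracle (LMO). On smooth problems it minimizes the number of samples and the number of LMO calls simultaneously. We ask whether this remains possible when the problem is smooth only in the LMO variable. For Euclidean problems whose stochastic oracle answers only on the domain, we show that in general it is not. When the LMO block is no harder than the proximal block, we determine all attainable dimension-free budgets up to absolute constants, allowing arbitrary randomized algorithms. For bounded operators the optimal budgets form the curve $N_{\rm SO}N_{\rm LMO}\asymp\epsilon^{-6}$. It starts at $N_{\rm LMO}\asymp\epsilon^{-4}$ and ends at $\epsilon^{-3}$, or at $\epsilon^{-2}$ for games that are linear in the LMO variable.

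## 1 Introduction

Many learning problems take the form

$$\min_{x\in X_1}\max_{y\in X_2}\ \mathbf E[\Phi(x,y,\omega)]+h_1(x)-h_2(y),\tag{1}$$

where $\Phi$ is convex-concave, $h_1$ has a cheap proximal operator, and $h_2$ admits only linear minimization. Semi-Proximal Mirror-Prox [1] and its stochastic version [2] were designed for this mixture. The latter uses $O(\epsilon^{-2})$ calls to the stochastic oracle (SO). It uses $O(\epsilon^{-2})$ LMO calls if the operator of (1) is Lipschitz, which is optimal [3], and $O(\epsilon^{-4})$ if the operator is only bounded.

In related settings, a single method is optimal for both oracles. This holds for smooth minimization [4], nonsmooth minimization [5, 6] and nonsmooth stochastic saddle point problems [7]. The methods in [5, 6, 7] sample outside the domain and need their assumptions to hold there.

For methods that stay feasible, lower bounds were recently obtained in online learning [8, 9, 10]. In particular, average regret $\epsilon$ requires order $\epsilon^{-4}$ LMO calls for Lipschitz losses and $\epsilon^{-3}$ for smooth ones [9]. Those results rely on changing losses. They do not cover a fixed operator, and they involve no sample budget.

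**The scope of this paper.** The analysis in [2] gives the two blocks different oracles but the same regularity. Often only the proximal variable is nonsmooth. An example is $\Phi=\sum_i y_if_i(x,\omega)$ with nonsmooth convex losses $f_i$ and weights $y$ in a subset of the simplex. This function is linear in $y$, and its Lipschitz constant in $x$ can grow with the dimension once $y$ leaves the simplex. We therefore impose assumptions, and allow sampling, only on the domain. Does smoothness in the LMO variable then save LMO calls, and must the saving be paid for in samples?

**Our contribution.** In this model, with Euclidean norms and dimension-free guarantees, the answer to both questions is yes. For bounded operators the $\epsilon^{-4}$ LMO bound drops to $\epsilon^{-3}$, and to $\epsilon^{-2}$ when $\Phi$ is linear in $y$. Both exponents are optimal. However, every factor saved in LMO calls costs the same factor in samples, so no method is optimal for both oracles. This product bound comes from a bi-affine game with bounded noise. Theorem 3.1 gives the whole attainable region whenever the LMO block is no harder than the proximal block. To our knowledge, this trade-off is new.

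## 2 Two-Speed Semi-Proximal Mirror-Prox

### 2.1 The situation

**Variational inequalities.** Let $X=X_1\times X_2$, $z=[x;y]$, $F=[F_1;F_2]$ and $h(z)=h_1(x)+h_2(y)$. For (1), $F$ is the expectation of $[\partial_x\Phi;-\partial_y\Phi]$. Accuracy is measured by the dual gap

$$\epsilon_{\rm VI}(\bar z)=\sup_{z\in X}\{\langle F(z),\bar z-z\rangle+h(\bar z)-h(z)\}.$$

Norms are Euclidean. We make the following assumptions on $X$.

- **(A.1)** Each $X_i$ is convex and compact with diameter at most $D$. Each $h_i$ is convex and continuous, and $F$ is monotone. A point $z_0=[x_0;y_0]\in X$ is given.
- **(A.2)** $\|F_1(z)\|\le M$.
- **(A.3)** $\|F_2(x,y)-F_2(x,y')\|\le L\|y-y'\|$.
- **(A.4)** $\|F_2(z)-F_2(z')\|\le L_2\|z-z'\|+M_2$.

Condition (A.3) is smoothness in the LMO variable. Condition (A.4) is the regularity condition of [2], imposed on $F_2$ alone.

**Oracles.** The problem is accessible only through three oracles.

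- **Prox** returns $\operatorname{argmin}_{x\in X_1}\{\frac12\|x\|^2+\langle\eta,x\rangle+\alpha h_1(x)\}$, given $\eta$ and $\alpha>0$.
- **LMO** returns a point of $\operatorname{Argmin}_{y\in X_2}\{\langle\eta,y\rangle+\alpha h_2(y)\}$.
- **SO** returns, at $z\in X$, a fresh sample $g=[g_1;g_2]$ with $\mathbf Eg=F(z)$ and $\mathbf E\|g-F(z)\|^2\le\sigma^2$. At $z\notin X$ it reports only "infeasible".

**Budgets.** Fix $\epsilon$ and the constants above. A pair $(N_{\rm SO},N_{\rm LMO})$ is *attainable* if some randomized algorithm, within these numbers of calls, returns $\bar z\in X$ with $\mathbf E\,\epsilon_{\rm VI}(\bar z)\le\epsilon$ on every instance in every dimension. The algorithm may use any number of Prox calls that is bounded independently of the instance and dimension. Put

$$m=\frac{M^2D^2}{\epsilon^2},\qquad s=\frac{\sigma^2D^2}{\epsilon^2},\qquad \ell=1+\frac{LD^2}{\epsilon},\qquad \tau=\frac{L_2D^2}{\epsilon}+\frac{M_2^2D^2}{\epsilon^2}.$$

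### 2.2 The algorithm

Given $\beta>0$, $w\in X_2$ and a vector $p$, the composite conditional gradient routine of [1, Proposition 3.1] finds a point $w^+={\rm CCG}(w,p)\in X_2$ such that

$$\langle p+\beta(w^+-w),w^+-y\rangle+h_2(w^+)-h_2(y)\le\epsilon\qquad\forall y\in X_2.\tag{2}$$

It uses $O(1+\beta D^2/\epsilon)$ LMO calls. We keep the inexact extragradient step of [2] for $y$, but give $x$ its own stepsize and clock. The inner loop is a variant of gradient sliding [11].

**Algorithm 1.**

**Input:** $K\ge1$ and integers $T,n\ge1$. Set $N=nT$, $b=\lceil s/(nK)\rceil$, $\alpha=N\epsilon/D^2$ and $\beta=2K\epsilon/D^2$.

**Initialize** $w_1=y_0$ and $x_1=\hat x_1=\operatorname{argmin}_{X_1}\{h_1(x)+\frac\alpha2\|x-x_0\|^2\}$.

**For** $t=1,\dots,T$:

1. Let $p_t$ be the average of $g_2$ over $nb$ samples at $[\hat x_t;w_t]$. Set $y_t={\rm CCG}(w_t,p_t)$.
2. For $i\in I_t=\{(t-1)n+1,\dots,tn\}$, let $g^i$ be the average of $b$ samples at $z_i=[x_i;y_t]$, and set
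$$x_{i+1}=\operatorname{argmin}_{X_1}\Big\{\langle g_1^i,x\rangle+h_1(x)+\tfrac\alpha2\|x-x_i\|^2+\tfrac\beta2\|x-\hat x_t\|^2\Big\}.$$
3. Set $\hat x_{t+1}=\frac1n\sum_{i\in I_t}x_{i+1}$, $q_t=\frac1n\sum_{i\in I_t}g_2^i$ and $w_{t+1}={\rm CCG}(w_t,q_t)$.

**Output:** $\bar z=\frac1N\sum_{i=1}^Nz_i$.

We use two settings:

- **(a)** $K=\tau$, $T=\lceil\tau\rceil$, $n=\lceil m/\tau\rceil$;
- **(b)** any $K\in[\ell,m]$, $T=\lceil m\rceil$, $n=1$.

## 3 Complexity Results

### 3.1 Main Results

**Theorem 3.1.** *There are absolute constants $c,C,\tau_0>0$ such that the following holds in the model of Section 2.1 whenever $\sigma>0$ and $\tau_0\le\tau\le m$. For $\kappa>0$, consider the requirement that $N_{\rm SO}\ge\kappa(m+s)$ and that at least one of the following holds:*

$$\text{(a)}\ \ N_{\rm LMO}\ge\kappa\tau^2;\qquad\quad\text{(b)}\ \ N_{\rm LMO}\ge\kappa m\ell\ \text{ and }\ N_{\rm SO}N_{\rm LMO}\ge\kappa m^2s.$$

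*(i) Every pair satisfying the requirement with $\kappa=C$ is attained by Algorithm 1, with $O(m)$ Prox calls.*

*(ii) Every attainable pair satisfies it with $\kappa=c$. This remains true if we consider only instances with $h=0$ and $\|g-F(z)\|\le\sigma$ surely.*

The condition $\tau\le m$ is the sense in which the LMO block is no harder than the proximal block. Up to constants, the theorem has three immediate consequences:

- The least number of samples is $m+s$.
- The least number of LMO calls is $\min\{\tau^2,m\ell\}$, however small $\sigma>0$ is.
- Among methods using $O(m+s)$ samples, the least number of LMO calls is $\min\{\tau^2,m(\ell+s)\}$.

### 3.2 When $F_2$ is bounded ($L_2=0$)

**Proposition 3.1.** *Let $L_2=0$, $M_2=M$, $\sigma>0$ and $m\ge\max\{\tau_0,\ell\}$. Up to absolute constants, a pair is attainable if and only if*

$$N_{\rm SO}\gtrsim\frac{(M^2+\sigma^2)D^2}{\epsilon^2},\qquad N_{\rm LMO}\gtrsim\frac{M^2D^2}{\epsilon^2}\Big(1+\frac{LD^2}\epsilon\Big),\qquad N_{\rm SO}N_{\rm LMO}\gtrsim\frac{\sigma^2M^4D^6}{\epsilon^6}.$$

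For fixed constants and $\epsilon\to0$, the optimal pairs are $(N_{\rm SO},N_{\rm LMO})\asymp(\epsilon^{-(6-q)},\epsilon^{-q})$. Here $3\le q\le4$ if $L>0$, and $2\le q\le4$ if $L=0$. The nonsmooth guarantee of [2] is the endpoint $q=4$. Its LMO bound therefore cannot be improved at its sample budget.

### 3.3 When $F_2$ is Hölder continuous

**Proposition 3.2.** *Replace (A.4) by $\|F_2(z)-F_2(z')\|\le H\|z-z'\|^\mu$, where $0<\mu\le1$. Then Theorem 3.1 holds with $\tau=(HD^{1+\mu}/\epsilon)^{2/(1+\mu)}$.*

Again fix the constants and let $\epsilon\to0$. If $L>0$, the LMO complexity is $\epsilon^{-\min\{3,\,4/(1+\mu)\}}$, and one method is optimal for both oracles exactly when $\mu\ge1/3$. If $L=0$, this happens only for $\mu=1$.

The sample cost can also jump. For $L=0$ and $\mu=1/2$, a large enough multiple of $\epsilon^{-8/3}$ LMO calls allows $O(\epsilon^{-2})$ samples. A small enough multiple forces $\Omega(\epsilon^{-10/3})$ samples.

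**Discussion.** The hard game has about $m$ stages. An algorithm passes a stage either by removing $K$ obstructions, one per LMO call, or by drawing about $s/K$ samples to learn a direction that avoids them all.

The restriction to the domain matters. If the assumptions and the SO extend to an enclosing ball, then [7] attains $O(\epsilon^{-2})$ calls to both oracles for saddle point problems. Our instances also have very large dimension, so they do not exclude better dimension-dependent bounds.

## 4 Technical Details

### 4.1 Proof of Theorem 3.1(i)

In both settings, $T\ge K$, $N\ge m$ and $nb\ge s/K$. Hence $Nb\ge s$.

**1°. The proximal block.** For $i\in I_t$ and $x\in X_1$, optimality of $x_{i+1}$ gives

$$\begin{aligned}\langle g_1^i,x_{i+1}-x\rangle+h_1(x_{i+1})-h_1(x)\le{}&\tfrac\alpha2\big(\|x-x_i\|^2-\|x-x_{i+1}\|^2-\|x_{i+1}-x_i\|^2\big)\\&+\tfrac\beta2\big(\|x-\hat x_t\|^2-\|x-x_{i+1}\|^2-\|x_{i+1}-\hat x_t\|^2\big).\end{aligned}$$

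Since $\hat x_{t+1}$ is the mean of the points $x_{i+1}$, $i\in I_t$,

$$\sum_{i\in I_t}\|x-x_{i+1}\|^2\ge n\|x-\hat x_{t+1}\|^2+\|x_{tn+1}-\hat x_{t+1}\|^2.$$

We also have $\langle g_1^i,x_i-x_{i+1}\rangle\le\|g_1^i\|^2/(2\alpha)+\frac\alpha2\|x_{i+1}-x_i\|^2$. The choice of $x_1$ gives $h_1(x_1)-h_1(x_{N+1})\le\alpha D^2/2$. Summing and using $x_1=\hat x_1$, we get

$$\sum_{i=1}^N\big[\langle g_1^i,x_i-x\rangle+h_1(x_i)-h_1(x)\big]\le\alpha D^2+\frac{\beta nD^2}2+\sum_{i=1}^N\frac{\|g_1^i\|^2}{2\alpha}-\frac\beta2\sum_{t=1}^T\sum_{i\in I_t}\|x_i-\hat x_t\|^2.\tag{3}$$

**2°. The LMO block.** Apply (2) to $y_t$ with test point $w_{t+1}$, and to $w_{t+1}$ with test point $y$. Adding the two inequalities and applying Young's inequality to $\langle q_t-p_t,y_t-w_{t+1}\rangle$ gives

$$\begin{aligned}\langle q_t,y_t-y\rangle+h_2(y_t)-h_2(y)\le{}&\tfrac\beta2\big(\|y-w_t\|^2-\|y-w_{t+1}\|^2\big)\\&+\frac{\|q_t-p_t\|^2}{2\beta}-\tfrac\beta2\|y_t-w_t\|^2+2\epsilon.\end{aligned}\tag{4}$$

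Write $q_t-p_t=\Delta_t+e_t$, where $\Delta_t=\frac1n\sum_{i\in I_t}F_2(z_i)-F_2(\hat x_t,w_t)$. The sampling errors are martingale differences, so $\mathbf E\|e_t\|^2\le2\sigma^2/(nb)\le\beta\epsilon$.

Let $R_t=\frac1n\sum_{i\in I_t}\|z_i-[\hat x_t;w_t]\|^2$. In setting (a), condition (A.4) gives $\|\Delta_t\|^2\le2L_2^2R_t+2M_2^2$, while $\beta\ge2L_2$ and $2M_2^2\le\beta\epsilon$. In setting (b) we have $\hat x_t=x_t$, so (A.3) gives $\|\Delta_t\|^2\le L^2R_t$, while $\beta\ge2L$. In both cases,

$$\|\Delta_t\|^2/\beta-\beta R_t/2\le\epsilon.$$

**3°. The gap.** Add (3) to $n$ times the sum of (4) over $t$, and divide by $N$. This yields

$$\mathbf E\sup_{z\in X}\frac1N\sum_i\big[\langle g^i,z_i-z\rangle+h(z_i)-h(z)\big]\le\frac{\alpha D^2}N+\frac{\beta D^2}T+\frac{M^2+\sigma^2/b}{2\alpha}+4\epsilon\le8\epsilon.$$

To replace $g^i$ by $F(z_i)$, split $z_i-z=(z_i-z_0)+(z_0-z)$. The first part contributes zero in expectation. The second contributes at most $\sqrt2D\sigma/\sqrt{Nb}\le\sqrt2\epsilon$. Monotonicity of $F$ and convexity of $h$ now give $\mathbf E\,\epsilon_{\rm VI}(\bar z)\le10\epsilon$. Running the method with $\epsilon/10$ changes $m,s,\ell,\tau$ by constant factors and preserves $\tau\le m$.

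**4°. The budgets.** The method makes $2Nb$ SO calls, $O(TK)$ LMO calls and $N+1$ Prox calls. For an absolute constant $C_1\ge1$, its budgets are at most $C_1(m+s,\ \tau^2)$ in setting (a) and $C_1(m+ms/K,\ mK)$ in setting (b).

Take $C=2C_1^2$. Under alternative (a) of the theorem, use setting (a). Under alternative (b), put $K=N_{\rm LMO}/(C_1m)\ge\ell$. If $K\le m$, setting (b) fits both budgets. If $K>m$, then $N_{\rm LMO}\ge C_1\tau^2$ and setting (a) fits them. ∎

### 4.2 From Coordinate Exploration to Arbitrary Algorithms

Rescaling leaves $m,s,\ell,\tau$ unchanged, so from now on $D=3$, $\epsilon=1/5$ and $h=0$. We write $(S,Q)$ for $(N_{\rm SO},N_{\rm LMO})$.

A *model problem* consists of the following data:

- $X_1={\rm conv}\{x^{(0)},\dots,x^{(\nu)}\}\subset\mathbb R^\nu$, where $x^{(i)}=\nu^{-1/2}(e_1+\dots+e_i)$ and $x^{(0)}=0$;
- a polytope $X_2$ of diameter at most $\sqrt5$, spanned by an ordered list of vertices $v^{(0)}=0,v^{(1)},\dots$;
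- an oracle $g(z,\omega)$, continuous in $z$ on the whole space, with $\omega$ uniform on a finite set, and $F=\mathbf Eg$.

An *exploration* grows a set $J$ of coordinates, initially empty, by two kinds of moves.

- A **sample move** chooses $\omega$ and a point $z\in X$ supported on $J$. It adds any part of the support of $g(z,\omega)$.
- An **LMO move** picks a listed vertex of $X_2$ that differs on $J$ from every earlier vertex. It adds the support of that vertex.

Whenever $e_i$ enters $J$, so do $e_1,\dots,e_{i-1}$.

The problem is *$(S,Q)$-hard* if there is $z^*\in X$ with the following property. Whenever $J$ is reachable with at most $S$ sample moves and $Q$ LMO moves, every $z\in X$ supported on $J$ satisfies $\langle F(z^*),z-z^*\rangle\ge1/2$.

**Lemma 4.1.** *Let $\sigma>0$, and let a model problem be $(S,Q)$-hard. Suppose that, on a neighborhood of $X$, $F$ is monotone, (A.2)–(A.4) hold, and $\|g-F\|\le\sigma/2$. Then $(S,Q)$ is not attainable, even with noise bounded by $\sigma$.*

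*Proof.* We hide the coordinates by a random rotation, as in [12, 13]. Small balls around the vertices and randomized rounding keep the oracles from leaking the rotation.

**1°. The instance.** Let $Z={\rm diag}(Z_1,Z_2)$, where $Z_1,Z_2$ are independent, uniformly random linear isometries of the two model spaces into $\mathbb R^d$. Let $\mathcal B$ be the unit ball of $\mathbb R^d$ and $\delta_j=\delta/(j+1)$. Put

$$\tilde X_1={\rm conv}\bigcup_i\big(Z_1x^{(i)}+\delta_i\mathcal B\big),\qquad\tilde X_2={\rm conv}\bigcup_j\big(Z_2v^{(j)}+\delta_j\mathcal B\big),\qquad\tilde F(z)=ZF(Z^\top z).$$

For small $\delta$, this instance satisfies (A.1)–(A.4) with $z_0=0$. Its oracles are as follows.

- Prox is projection onto $\tilde X_1$.
- The LMO takes the least $j$ minimizing $\langle\eta,Z_2v^{(j)}\rangle-\delta_j\|\eta\|$. It returns $Z_2v^{(j)}-\delta_j\eta/\|\eta\|$, with $0/0=0$. Its *label* is $v^{(j)}$.
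- At a feasible $z$, the SO rounds each coordinate of $g(Z^\top z,\omega)$, randomly and without bias, to an adjacent multiple of $\rho$. The rounded vector is its label, and it returns $Z$ times the label. At an infeasible point the label is "infeasible".

Fix $\rho>0$ so small that the rounding error always has norm at most $\sigma/2$. The total noise is then bounded by $\sigma$. We will choose $\delta$, then a tolerance $\vartheta$, and finally $d$.

**2°. Near-orthogonality.** Fix an algorithm with budgets $(S,Q)$. A *record* is a sequence of call types and labels within its budgets; Prox calls have no label. The number of possible records is bounded independently of $d$. Let $J(R)$ be the union of the supports of the labels in a record $R$, closed under the convention on the $e_i$. Let $i(R)$ be the number of $e_i$ in $J(R)$.

The *simulation* of $R$ runs the algorithm and forms the SO and LMO answers from the labels of $R$. It answers a Prox call made after a prefix $R'$ by projecting onto

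$$C(R')={\rm conv}\bigcup_{i\le i(R')}\big(Z_1x^{(i)}+\delta_i\mathcal B\big).$$

We associate a *test vector* $w$ with the algorithm's next action after $R$:

- for an SO call or the output, $w$ is the point itself;
- for an LMO call, $w$ is the direction $\eta$;
- for the projection of a point $q$, $w=q-p$, where $p$ is the projection of $q$ onto $C(R)$.

Set $w=0$ if the simulation cannot be carried out, for instance because the call types do not match.

The vector $w$ depends only on the algorithm's seed and the columns of $Z$ indexed by $J(R)$. Given these, every other column is uniform on the unit sphere of a subspace of dimension at least $d-d_0$, where $d_0$ is the model dimension. By Chebyshev's inequality, its inner product with $w$ exceeds $\vartheta\|w\|$ in absolute value with probability at most $1/(\vartheta^2(d-d_0))$.

Let $\mathcal E$ be the event that this happens for no record and no such column. It depends only on $Z$ and the seed. By a union bound, $\Pr(\mathcal E)\ge7/8$ for large $d$.

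**3°. Prox and LMO on $\mathcal E$.** Choose $\vartheta\le\delta/5$ so small that $\vartheta$ times the $\ell_1$-distance between any two listed vertices of the same block is less than every gap between the radii in use.

For a Prox call and $i>i_0=i(R)$, we have

$$\langle w,Z_1x^{(i)}\rangle+\delta_i\|w\|\le\langle w,Z_1x^{(i_0)}\rangle+\delta_{i_0}\|w\|\le\langle w,p\rangle.$$

So $p$ maximizes $\langle w,\cdot\rangle$ over all of $\tilde X_1$, and is therefore the true projection of $q$. By induction, the actual run coincides with the simulation of its own record.

For an LMO call, suppose $v^{(j)}$ agrees on $J(R)$ with an earlier vertex. The earlier vertex has a larger radius, so by the choice of $\vartheta$ its score is no larger. Hence $j$ is not selected, and every LMO call is a legal LMO move.

**4°. Samples and output on $\mathcal E$.** Let $\tilde z\in\tilde X$ be an SO query or the output. Each block of $Z^\top\tilde z$ is within $\delta$ of the corresponding $X_i$. Since $\|\tilde z\|\le5$, the coordinates of $Z^\top\tilde z$ outside $J(R)$ are at most $\delta$ in absolute value. By compactness, $Z^\top\tilde z$ is within $o(1)$ of some $z\in X$ supported on $J(R)$. Here $o(1)\to0$ as $\delta\to0$, uniformly in $d$ and over the finitely many sets $J$.

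Consequently, each coordinate outside the support of $g(z,\omega)$ is rounded to a nonzero value with conditional probability $o(1)/\rho$. For small $\delta$, the probability that this occurs in any of the $S$ calls is at most $1/8$.

Thus, with probability at least $3/4$, the event $\mathcal E$ holds and the run is an exploration. For small $\delta$ its output then satisfies

$$\epsilon_{\rm VI}(\tilde z)\ge\langle F(z^*),Z^\top\tilde z-z^*\rangle\ge\tfrac12-o(1)\ge\tfrac25.$$

The gap is always nonnegative, so its expectation is at least $3/10>\epsilon$. The same inequality holds for some fixed $Z$. ∎

### 4.3 Two Hard Games

The ordered vertices and tie rule below are related to the path of [8], and the combination of levels with a simplex to the construction of [9]. Using noise to delay the discovery of coordinates is an idea of [14].

We now reuse the letters $T,K,n,N$. Take integers $T\ge4$ and $r,K\ge1$ with $B:=rK\le T$, and an even $P\ge2$. Put $n=rT$ and $N=nK$. Split the *sites* $1,\dots,N$ into consecutive *groups* $G_1,\dots,G_n$ of size $K$, and into $T$ consecutive *levels* of size $B$. Site $j$ has level $k(j)=\lceil j/B\rceil$, and we set $k(0)=1$.

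**The LMO domain.** Use orthonormal coordinates $f_k$ for $k\le T$ and $f_{j,p}$ for $j\le N$, $p\le P$. The coordinates $f_{j,1},\dots,f_{j,P}$ form the *layer* of site $j$. The vertices of $X_2$ are $0$ followed, in nondecreasing order of $j$, by

$$v_{j,A}=\frac1{\sqrt T}\sum_{k\le k(j)}f_k+\frac2{\sqrt P}\sum_{p\in A}f_{j,p},\qquad A\subset\{1,\dots,P\},\quad|A|=P/2.$$

The diameter is at most $\sqrt5$. Define

$$u_j=P^{-1/2}\sum_pf_{j,p},\qquad\lambda_j=\langle u_j,y\rangle,\qquad\zeta_k=\sqrt T\langle f_k,y\rangle,\qquad\zeta_{T+1}=0.$$

On $X_2$, the number $\lambda_j$ is the total weight of the vertices of site $j$. Therefore

$$\lambda_j\ge0,\qquad\sum_j\lambda_j\le1,\qquad\zeta_k-\zeta_{k+1}=\sum_{j:\,k(j)=k}\lambda_j.\tag{5}$$

**The payoffs.** We use two variants.

- **Game I.** Take $\nu=N$, $\xi_j=\sqrt Nx_j$ and $P=2$. Let $\varphi(\lambda)=(1-e^{-K\lambda})/K$ if $K\ge2$, and $\varphi(\lambda)=\lambda$ if $K=1$.
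- **Game II.** Take $\nu=n$, $\xi_j=\sqrt n\,x_i$ for $j\in G_i$, and $\varphi(\lambda)=\lambda$.

In both games $\|\xi-\xi'\|=\sqrt N\|x-x'\|$, and $1\ge\xi_1\ge\dots\ge\xi_N\ge0$ on $X_1$. Put $a=1.1$, $\theta_1=a$ and $\theta_{T+1}=0$. For $2\le k\le T$, let $\theta_k$ be the mean of $\xi_j$ over level $k$. Define

$$\Phi(x,y)=\sum_j(a-\xi_j)\varphi(\lambda_j)+\sum_{k=1}^T(a-\theta_{k+1})\Big(\zeta_k-\zeta_{k+1}-\sum_{j:\,k(j)=k}\lambda_j\Big).$$

By (5), the second sum vanishes whenever $y\in X_2$. Its purpose is to remove unexplored layers from the gradient.

The function $\Phi$ is affine in $x$, and concave in $y$ near $X$. So $F=[\nabla_x\Phi;-\nabla_y\Phi]$ is monotone near $X$. On $X$ we have $F_1=-\sum_j\varphi(\lambda_j)\nabla\xi_j$, and everywhere

$$F_2=-\sqrt T\sum_k(\theta_k-\theta_{k+1})f_k+\sum_j\big[\xi_j-\theta_{k(j)+1}+(a-\xi_j)(1-\varphi'(\lambda_j))\big]u_j.\tag{6}$$

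**The oracles.** In Game I, $g=F$. In Game II, let $\pi_i=\sqrt n(x_i-x_{i+1})$ with $x_{n+1}=0$. Draw $\omega$ uniformly from $\{1,\dots,P\}$, and set

$$g_1=F_1,\qquad g_2=F_2+\sum_{i=1}^n\pi_i\sum_{j\in G_i}\big(\sqrt Pf_{j,\omega}-u_j\big).\tag{7}$$

This oracle is unbiased.

**Lemma 4.2.** *On a neighborhood of $X$,*

$$\|F_1\|\le2\sqrt n,\qquad\|F_2(z)-F_2(z')\|\le7\min\{T\|z-z'\|,\sqrt T\}.$$

*There, $F_2$ is $2K$-Lipschitz in $y$, and is independent of $y$ if $\varphi$ is linear. In Game II, also $\|g-F\|\le2\sqrt{KP}$.*

*Proof.* First let $z\in X$. In Game I, $0\le\varphi(\lambda_j)\le\min\{\lambda_j,1/K\}$, so $\|F_1\|^2=N\sum_j\varphi(\lambda_j)^2\le n$. In Game II, $\|F_1\|^2=n\sum_i(\sum_{j\in G_i}\lambda_j)^2\le n$.

The coefficients in (6) satisfy the following bounds:

- The differences $\theta_k-\theta_{k+1}$ are nonnegative and sum to $a$.
- The numbers $\xi_j-\theta_{k(j)+1}$ lie in $[0,1]$ and, by telescoping, sum to at most $B$.
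- We have $(1-\varphi'(\lambda_j))^2\le K\lambda_j$.

Hence $\|F_2\|\le a\sqrt T+\sqrt B+a\sqrt K\le3.2\sqrt T$. In Game II, $\pi_i\ge0$ and $\sum_i\pi_i\le1$, so $\|g-F\|^2=K(P-1)\sum_i\pi_i^2\le KP$. By continuity, the stated bounds on $F_1$, on the noise, and the bound $7\sqrt T$ hold on a neighborhood.

On a small convex product neighborhood of $X$ we have $0\le\varphi'(\lambda_j)\le2$ and $|(a-\xi_j)\varphi''(\lambda_j)|\le2K$. The coefficient of $u_j$ in (6) equals $a-\theta_{k(j)+1}-(a-\xi_j)\varphi'(\lambda_j)$. This proves the claims about $y$.

For the dependence on $x$, note that $\|\theta-\theta'\|\le\|\xi-\xi'\|/\sqrt B=\sqrt T\|x-x'\|$. The first sum in (6) is therefore $2T$-Lipschitz in $x$, and the second is $3\sqrt N$-Lipschitz. Since $N\le T^2$ and $K\le T$, the joint Lipschitz constant is at most $7T$. ∎

**Lemma 4.3.** *Game I is $(S,Q)$-hard if $Q\le N-K$. Game II is $(S,Q)$-hard if $Q/K+2S/P<n-1$.*

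*Proof.* **1°. The test point.** Let $z^*=[x^{(\nu)};y^*]$, where $y^*$ is the average of one vertex from each site of $G_n$. Suppose that $z\in X$ has $\xi_j=0$ on $G_n$. Then

$$\langle F(z^*),z-z^*\rangle=K\varphi(1/K)-(a-1)\sum_j\varphi'(\lambda_j^*)(\lambda_j-\lambda_j^*)\ge1-e^{-1}-0.1>\tfrac12.$$

It therefore suffices to show that the $x$-coordinates belonging to $G_n$ never enter $J$.

**2°. Game I.** Let $J_i$ consist of $e_1,\dots,e_i$, the coordinates $f_1,\dots,f_{k(i)}$, and the first $i$ layers. We claim that $J\subset J_i$ as long as at most $i$ LMO moves have been made.

At a point of $X$ supported on $J_i$, we have $\xi_j=\lambda_j=0$ for $j>i$ and $\theta_k=0$ for $k>k(i)$. Since $\varphi(0)=0$ and $\varphi'(0)=1$, the value of $F$ is supported on $J_i$. So sample moves preserve $J\subset J_i$.

All vertices of sites $j>i$ agree on $J_i$. An LMO move can pick only the first of them, which belongs to site $i+1$. After the move, $J\subset J_{i+1}$. This proves the claim and the first assertion.

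**3°. Game II.** Say that the exploration is in *stage* $\gamma$ if $G_\gamma$ is the last group, in the ordering, from which a vertex has been picked. Initially $\gamma=0$. The argument of 2°, together with (7), shows two things. In stage $\gamma$, the set $J$ contains only coordinates among $e_1,\dots,e_\gamma$, $f_1,\dots,f_{k(\gamma K)}$ and the layers of $G_1,\dots,G_\gamma$. Also, an LMO move raises $\gamma$ by at most one.

Consider a sample move in a stage $\gamma\ge1$. For $j\in G_\gamma$ we have $\theta_{k(j)+1}=0$ and $\xi_j=\pi_\gamma$. By (6) and (7), the component of $g_2$ in the layer of $j$ is

$$\pi_\gamma u_j+\pi_\gamma\big(\sqrt Pf_{j,\omega}-u_j\big)=\pi_\gamma\sqrt Pf_{j,\omega}.$$

A sample move thus adds at most one coordinate to each layer of $G_\gamma$. An LMO move adds coordinates to at most one layer.

Suppose that a stage $\gamma\in\{1,\dots,n-1\}$ has so far contained at most $P/2$ sample moves and fewer than $K$ LMO moves, counting the move that opened it. Then some site $j\in G_\gamma$ has not been picked, and at most $P/2$ coordinates of its layer lie in $J$. Choose $A$ avoiding these coordinates. The vertex $v_{j,A}$ agrees on $J$ with every vertex of every later group, and it precedes them all. Hence the next move cannot end the stage.

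Each completed stage among $1,\dots,n-1$ therefore contains at least $K$ LMO moves or more than $P/2$ sample moves. If $Q/K+2S/P<n-1$, stage $n$ is never reached, and $e_n\notin J$. ∎

### 4.4 Proof of Theorem 3.1(ii)

Let $(S,Q)$ be attainable. In our normalization,

$$m=225M^2,\qquad s=225\sigma^2,\qquad\ell=1+45L,\qquad\tau=45L_2+225M_2^2.$$

Put $c_0=10^{-5}$, $\tau_0=4/c_0$, $T=\lfloor c_0\tau\rfloor$ and $r_0=\lfloor m/\tau\rfloor\ge1$. One of the two terms of $\tau$ is at least $\tau/2$, so $L_2\ge7T$ or $M_2\ge7\sqrt T$. By Lemma 4.2, both games satisfy (A.2) and (A.4) whenever $r\le r_0$ and $rK\le T$.

**1°. $S\gtrsim m+s$.** Bounds of this type are classical [15]. We verify them for the present oracles and gap.

Take the model problem with $\nu=\lfloor M^2/4\rfloor$, $X_2=\{0\}$, $F_2=0$, $g=F$, and

$$F_1(x)=\sqrt\nu\sum_{i=1}^\nu(\xi_{i+1}-\xi_{i-1})e_i,\qquad\xi_i=\sqrt\nu x_i,\quad\xi_0=1,\quad\xi_{\nu+1}=0.$$

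The linear part of $F_1$ is skew-symmetric, and $\|F_1\|\le\sqrt{2\nu}<M$ on $X_1$. Each sample move adds at most one $e_i$. Moreover, $\langle F_1(x^{(\nu)}),x-x^{(\nu)}\rangle=1-\xi_\nu$. Lemma 4.1 gives $S\ge\nu\gtrsim m$.

This also gives $S\gtrsim s$ if $\sigma<4$. For $\sigma\ge4$, take $X_1=\{0\}$, $F_1=0$, $X_2=[-1,1]$ and $F_2\equiv\pm1$, with samples $g_2\in\{-\sigma/2,\sigma/2\}$. The gap of $y$ is $1\pm y$. The laws of the output in the two cases must therefore be at total variation distance at least $4/5$. Each sample contributes at most $22/\sigma^2$ to their Kullback–Leibler divergence, so Pinsker's inequality gives $S\gtrsim\sigma^2\asymp s$.

**2°. The LMO bound.** Use Game I with

$$r=\min\{r_0,T\},\qquad K=\max\big\{1,\min\{\lfloor c_0\ell\rfloor,\lfloor T/r\rfloor\}\big\}.$$

Condition (A.3) holds, because either $K=1$ and $\varphi$ is linear, or $2K\le L$. Lemmas 4.1 and 4.3 give $Q>N-K\ge TrK/2$. Since $rK\gtrsim\min\{r_0\ell,T\}$, there is an absolute constant $c_1>0$ such that

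$$Q\ge c_1\min\{m\ell,\tau^2\}.\tag{8}$$

**3°. The product bound.** Suppose that alternative (a) fails, so that $Q<c\tau^2$, where $c\le c_1$. Then (8) gives $Q\ge c_1m\ell\ge c_1m$.

Use Game II with $r=r_0$, so that $n\asymp m$, and with

$$K=\lceil4Q/n\rceil\asymp Q/m,\qquad P=2\lfloor c_0s/K\rfloor.$$

We have $rK=O(Q/\tau)$, which is at most $T$ if $c$ is small enough.

If $P=0$, the game is not needed: then $s\lesssim Q/m$, and 1° gives $SQ\gtrsim mQ\gtrsim m^2s$.

If $P\ge2$, the noise is at most $2\sqrt{KP}\le\sigma/2$. Condition (A.3) holds for every $L\ge0$, because $\Phi$ is bi-affine. Lemmas 4.1 and 4.3 imply

$$2S/P\ge n-1-Q/K\ge n/2.$$

Hence $S\ge nP/4\gtrsim ms/K\gtrsim m^2s/Q$. After decreasing $c$ if necessary, alternative (b) holds. ∎

### 4.5 Proofs of Propositions 3.1 and 3.2

In Proposition 3.1 we have $\tau=m\ge\ell$. Alternative (a), together with $N_{\rm SO}\gtrsim s$, then implies alternative (b) up to constants. The sample bound and alternative (b) are the three displayed conditions.

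For Proposition 3.2, write $\Delta=\|z-z'\|$. The definition of $\tau$ gives

$$H\Delta^\mu=(\epsilon\tau\Delta/D^2)^\mu\,(\epsilon\sqrt\tau/D)^{1-\mu}.$$

This quantity lies between the minimum and the sum of $\epsilon\tau\Delta/D^2$ and $\epsilon\sqrt\tau/D$. The upper estimate gives (A.4) with parameter $2\tau$, so part (i) applies after replacing $M$ by $\sqrt2M$. The lower estimate and Lemma 4.2 show that all instances in Section 4.4 satisfy the Hölder condition. So the proof of part (ii) applies unchanged. ∎
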